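\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rk}{rk}
\newcommand{\MM}{\mathrm{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\cht}{c_{\mathrm{ht}}}
\newcommand{\cdls}{c_{\mathrm{dls}}}
\newcommand{\cvol}{c_{\mathrm{vol},\mu}}

\begin{document}

\title{Sharp Comparisons of Least Squares Errors\\ and Geometric Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lerman and Whitehouse bounded the squared $d$-dimensional least squares error of a
$d$-separated measure on a Hilbert space by $\omega^{-2}\epsilon^{-d-1}$ times an average of
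scaled squared volumes of $(d+1)$-simplices, where $\omega$ and $\epsilon$ are the separation
parameters. We replace this factor by $\frac{2d+1}{(d+2)!}\,\omega^{-2}\epsilon^{-d}$ and show
that equality occurs for every $d$ and every admissible $\epsilon$. We then remove the
separation hypothesis. For every probability measure and every $p>0$, we bound the $p$-th
moment of the minimal height of a random simplex from both sides by integrals of clipped $L_p$
errors, with optimal power weights. This yields a necessary and sufficient condition for that
moment to be comparable to the $p$-th power of the $L_p$ error.
\end{abstract}

\section{Introduction}

Fix an integer $d\geq 1$, a real separable Hilbert space $H$ of dimension at least $d+1$, and a
Borel probability measure $\mu$ on $H$, whose support may be unbounded. For $0<p<\infty$, the
$d$-dimensional $L_p$ error of $\mu$ is defined by
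\[
e_p^p(\mu,d)=\inf_L\int\dist^p(x,L)\di\mu(x),
\]
where $L$ ranges over all $d$-flats, i.e., $d$-dimensional affine subspaces. The case $p=2$ is
the least squares (LS) error.

Lerman and Whitehouse~\cite{LW} compared the LS error with averages of functions that measure
the flatness of a simplex $X=(x_0,\ldots,x_{d+1})$. They called these functions geometric
condition numbers (GCNs). We work with three of them:
\begin{gather*}
\cvol(X)=\frac{\MM_{d+1}(X)}{\diam^d(\mu)},\qquad
\cht(X)=\min_i\dist(x_i,L[X(i)]),\\
\cdls^2(X)=\min_L\frac{1}{d+2}\sum_{i=0}^{d+1}\dist^2(x_i,L).
\end{gather*}
Here $\MM_n$ is $n!$ times the volume of an $n$-simplex, $\diam(\mu)$ is the diameter of
$\supp(\mu)$, and $L[X(i)]$ is the affine hull of the vertices other than $x_i$. Their main
theorem \cite[Theorem~5.1]{LW} states that
\begin{equation}\label{eq:LW}
e_2^2(\mu,d)\leq\frac{1}{\omega^2\epsilon^{d+1}}\int\cvol^2\di\mu^{d+2}
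\end{equation}
whenever $\mu$ is $d$-separated for $\omega$ and $\epsilon$. This means that there are $d+1$
sets of measure at least $\epsilon$ such that $\MM_d\geq\omega\diam^d(\mu)$ for every simplex
with one vertex in each set.

We strengthen this theorem in two ways. First, under the same hypothesis we prove that
\begin{equation}\label{eq:sharp}
e_2^2(\mu,d)\leq\frac{2d+1}{(d+2)!}\cdot\frac{1}{\omega^2\epsilon^{d}}\int\cvol^2\di\mu^{d+2},
\end{equation}
and we exhibit measures for which equality holds. Formally setting $d=0$ gives the constant
$1/2$ of the classical expression of the variance through pairwise distances.

Second, for the GCNs $\cht$ and $\cdls$ we dispense with the hypothesis. Separation is far from
necessary for them. It excludes all unbounded measures, and its parameters deteriorate when a
measure is stretched in one direction or acquires a distant outlier
(cf.~\cite[Section~9.3]{LW}). We introduce the \emph{clipped error} $\Phi_p(t)$, which is,
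roughly, the smallest value of $e_p^p$ that can be reached by pulling in an outlying mass of at
most $t$. For every $\mu$ we prove that
\begin{equation}\label{eq:intro-two}
\int_0^1t^{d-1}\Phi_p(t)\di t\ \lessapprox\ \int\cht^p\di\mu^{d+2}\ \lessapprox\
\int_0^1\Phi_p(t)\di t,
\end{equation}
with constants depending only on $d$ and $p$. Both powers of $t$ are optimal. For $d=1$ they
coincide, so the middle term is then determined up to constants for all measures. For every
$d$, it follows that the middle term is comparable to $e_p^p(\mu,d)$ \emph{if and only if} a
fixed fraction of the error survives the clipping of some fixed amount of mass.

The closest later result that we know is an identity of Pronzato, Wynn and
Zhigljavsky~\cite[Theorem~3.1]{PWZ}, which extends one of Wilks. For a compactly supported
measure in finite dimensions it reads
\begin{equation}\label{eq:PWZ}
\int\MM_n^2\di\mu^{n+1}=(n+1)!\,\mathcal{E}_n,
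\end{equation}
where $\mathcal{E}_n$ is the $n$-th elementary symmetric function of the covariance eigenvalues
$\lambda_1\geq\lambda_2\geq\cdots$. A similar identity underlies volume sampling~\cite{DRVW};
see~\cite{DV} for related sampling results for $L_p$ errors. One has
$e_2^2(\mu,d)=\sum_{j>d}\lambda_j\leq(d+1)\mathcal{E}_{d+1}/\mathcal{E}_d$, and separation
gives $\mathcal{E}_d\geq\omega^2\epsilon^{d+1}\diam^{2d}(\mu)$. Thus~\eqref{eq:PWZ} already
lowers the factor in~\eqref{eq:LW} to $\frac{d+1}{(d+2)!}\omega^{-2}\epsilon^{-d-1}$. Since
$\epsilon\leq1/(d+1)$, the factor in~\eqref{eq:sharp} is always smaller than this one, and it
gains a full power of $\epsilon$. For $\cht$ and $\cdls$ there is no analogue
of~\eqref{eq:PWZ}, because the covariance does not determine even the order of magnitude of
their averages (see Section~\ref{sec:classes}).

Several ingredients come from earlier work. The proof of~\eqref{eq:sharp} uses Hoeffding's
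orthogonal decomposition~\cite{Hoeffding}. The left inequality in~\eqref{eq:intro-two} uses
the column pivoting of Businger and Golub~\cite{BG}, with each pivot drawn from a top quantile
of the measure. Gressman~\cite{Gressman} used such quantiles to relate random determinants to
measures of ellipsoids. Radial clipping is familiar from robust PCA, see e.g.~\cite{HKJ}.
Finally, our necessary and sufficient condition resembles an assumption made for algorithmic
purposes by Deshpande and Pratap~\cite{DP}, namely that the inliers carry a fixed share of the
error.

\subsection{Structure of This Paper}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:clip} defines the clipped
errors. Section~\ref{sec:sharp} proves~\eqref{eq:sharp} and constructs the extremal measures.
Section~\ref{sec:general}, which is independent of it, proves~\eqref{eq:intro-two} and the
optimality of the weights. Section~\ref{sec:char} derives the characterization of
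comparability and applies it to separated measures and to measures satisfying a moment
condition. Section~\ref{sec:discuss} comments on the scope of the results.

\section{Notational Conventions}\label{sec:notation}

\subsection{Comparisons}

We write $f\lessapprox g$ if $f\leq Cg$ for a constant $C$ depending only on $d$ and $p$. We
write $f\approx g$ if also $g\lessapprox f$.

\subsection{Simplices and Heights}

Let $X=(x_0,\ldots,x_n)\in H^{n+1}$ be an $n$-simplex, $n\geq1$. As in~\cite{LW}, $L[X]$ is its
affine hull, $X(i)$ is obtained by deleting $x_i$, and $X(y,i)$ by replacing $x_i$ with $y$. We
write $(X,y)$ for $X$ with $y$ appended, and we use $\cht$ for simplices of every dimension.
A vector $a\in\mathbb{R}^{n+1}$ is \emph{balanced} if $\sum_i a_i=0$ and $\max_i|a_i|=1$.

\begin{lemma}\label{lem:height}
The height $\cht(X)$ is the minimum of $\|\sum_ia_ix_i\|$ over all balanced $a$. For every
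$(n-1)$-flat $L$ there is a balanced $a$ such that
\[
\Big\|\sum_ia_ix_i\Big\|\leq\sum_i|a_i|\dist(x_i,L).
\]
\end{lemma}

\begin{proof}
The distance from $x_i$ to $L[X(i)]$ is the minimum of $\|\sum_ja_jx_j\|/|a_i|$ over all $a$
with $\sum_ja_j=0$ and $a_i\neq0$. Minimizing over $i$ gives the first claim. Let $P$ be the
orthogonal projection onto $L$. The $n+1$ points $Px_i$ are affinely dependent, so
$\sum_ia_iPx_i=0$ for some balanced $a$. Then $\sum_ia_ix_i=\sum_ia_i(x_i-Px_i)$, which gives
the second claim.
\end{proof}

In particular $\cht(X,y)\leq\cht(X)$. Moreover, on $H^{d+2}$ we have
\begin{equation}\label{eq:ht-dls}
\sqrt{d+2}\;\cdls\leq\cht\leq(d+2)\,\cdls .
\end{equation}
For the first inequality take a $d$-flat containing a facet. The second follows from
Lemma~\ref{lem:height} and the Cauchy--Schwarz inequality. Hence our results for $\cht$ also
hold for $\cdls$, up to constants.

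\subsection{Exterior Products}

We put $[X]=x_0\wedge\cdots\wedge x_n$. Exterior powers of $H$ carry the usual inner product,
for which $\|[X]\|^2$ is the Gram determinant of $x_0,\ldots,x_n$. By multilinearity,
\begin{equation}\label{eq:boundary}
(x_1-x_0)\wedge\cdots\wedge(x_n-x_0)=\sum_{i=0}^n(-1)^i[X(i)],
\end{equation}
and the norm of this element is $\MM_n(X)$. Multiplying it on the left by $y\in H$ gives
\begin{equation}\label{eq:replace}
\Big\|\sum_{i=0}^n[X(y,i)]\Big\|=\MM_n(X)\cdot\dist(y,L[X]-x_0).
\end{equation}

\section{Clipped Errors and Their Basic Properties}\label{sec:clip}

Let $B$ be the closed unit ball of $H$. A \emph{capsule} with center $z\in H$ and radius $r>0$
is a set
\[
K=z+Q+rB,
\]
where $Q=-Q$ is a nonempty compact convex subset of a linear subspace of dimension at most
$d-1$. When $d=1$, the capsules are the closed balls. Let $\|\cdot\|_K$ be the norm with unit
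ball $Q+rB$, and let
\[
w_K(y)=\frac{1}{\max(1,\|y-z\|_K)}.
\]
The map $y\mapsto z+w_K(y)(y-z)$ fixes $K$ and moves all other points radially to its boundary.
It multiplies the distance from $y$ to any flat through $z$ by $w_K(y)$. For $0<t<1$ we define
the clipped error of $\mu$ by
\[
\Phi_p(t)=\inf_{K,L}\int\big(w_K(y)\dist(y,L)\big)^p\di\mu(y),
\]
where $K$ ranges over all capsules with $\mu(K)\geq1-t$ and $L$ over all $d$-flats. The
function $\Phi_p$ is nonincreasing, and $\Phi_p(t)\leq e_p^p(\mu,d)$.

We will use three properties of a capsule:
\begin{align}
\|v\|_K&\leq\|v\|/r&&\text{for all }v\in H,\label{eq:K1}\\
w_K(y)\dist(y,L)&\leq r&&\text{for all }y\in H\text{ and all flats }L\supseteq z+Q,\label{eq:K2}\\
\cht(X)&\leq(d+1)r&&\text{for all }X\in K^{d+1}.\label{eq:K3}
\end{align}
The first is immediate. The second holds because $\dist(y,L)\leq r\|y-z\|_K$. The third is
Lemma~\ref{lem:height} applied to a $(d-1)$-flat containing $z+Q$.

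A bounded subset of a $(d-1)$-flat lies in capsules of arbitrarily small radius.
Therefore~\eqref{eq:K2} shows that
\begin{equation}\label{eq:zero}
\Phi_p(t)=0\quad\text{if a bounded subset of a $(d-1)$-flat has measure at least }1-t.
\end{equation}

\section{The Optimal Upper Bound on $e_2^2(\mu,d)$}\label{sec:sharp}

\subsection{On $d$-Separated Measures}

Following~\cite{LW}, a measure with $0<\diam(\mu)<\infty$ is \emph{$d$-separated} for
$\omega,\epsilon>0$ if there are Borel sets $V_0,\ldots,V_d\subseteq\supp(\mu)$ such that
\[
\mu(V_i)\geq\epsilon\ \text{ for all }i,\qquad
\MM_d(X)\geq\omega\diam^d(\mu)\ \text{ for all }X\in V_0\times\cdots\times V_d.
\]
The second condition makes the $V_i$ pairwise disjoint. Hence $\epsilon\leq1/(d+1)$, and the
probability measures $\nu_i=\mu|_{V_i}/\mu(V_i)$ satisfy
\begin{equation}\label{eq:dominate}
\mu\geq\epsilon\,(\nu_0+\cdots+\nu_d).
\end{equation}
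Our argument uses only~\eqref{eq:dominate} and the mean of $\MM_d^2$ with respect to
$\nu_0\times\cdots\times\nu_d$.

\subsection{The Main Theorem for $d$-Separated Measures}

\begin{theorem}\label{thm:sharp}
Suppose that $\mu$ has a finite second moment and satisfies~\eqref{eq:dominate} for some
$\epsilon>0$ and some probability measures $\nu_0,\ldots,\nu_d$. Then
\[
e_2^2(\mu,d)\int\MM_d^2\di(\nu_0\times\cdots\times\nu_d)\leq
\frac{2d+1}{(d+2)!\,\epsilon^d}\int\MM_{d+1}^2\di\mu^{d+2}.
\]
In particular, \eqref{eq:sharp} holds whenever $\mu$ is $d$-separated for $\omega$ and
$\epsilon$.
\end{theorem}

The factor $2d+1$ comes from the following lemma, which we prove in
Section~\ref{sec:lemma-proof}.

\begin{lemma}\label{lem:wedge}
Let $x_0,\ldots,x_d,y_0,\ldots,y_d$ be independent square integrable random vectors in $H$,
where $y_j$ has the same law as $x_j$. Put $X=(x_0,\ldots,x_d)$ and
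\[
F=\EE\|[X]\|^2,\qquad G=\frac12\sum_{j=0}^d\sum_{i\neq j}\EE\|[X(y_j,i)]\|^2 .
\]
Then
\[
\sum_{j=0}^d\EE\Big\|\sum_{i=0}^d[X(y_j,i)]\Big\|^2\leq(2d+1)(F+G).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Translate $\mu$ so that its mean is zero, and write $\mu=\rho+\epsilon\sum_j\nu_j$ with
$\rho\geq0$. Let $x_j$ and $y_j$ have law $\nu_j$, let $F$ and $G$ be as in
Lemma~\ref{lem:wedge}, and put
\[
R=\sum_{i=0}^d\EE\int\|[X(y,i)]\|^2\di\rho(y).
\]
If $\MM_d(X)>0$, then $L[X]-x_0$ is a $d$-flat. Hence~\eqref{eq:replace} gives the first
inequality in
\begin{equation}\label{eq:step1}
e_2^2(\mu,d)\,\EE\,\MM_d^2(X)\leq\EE\int\Big\|\sum_{i=0}^d[X(y,i)]\Big\|^2\di\mu(y)
\leq(2d+1)\,\epsilon\,(F+G)+(d+1)R.
\end{equation}
For the second we applied Lemma~\ref{lem:wedge} to the part $\epsilon\sum_j\nu_j$ of $\mu$, and
the Cauchy--Schwarz inequality to the part $\rho$.

Next consider the functions $Y\mapsto[Y(i)]$ on $H^{d+2}$. They are pairwise orthogonal in
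$L_2(\mu^{d+2})$. Indeed, for $i\neq j$ the function $[Y(i)]$ is linear in the $j$-th vertex,
which has mean zero, while $[Y(j)]$ does not depend on that vertex. By~\eqref{eq:boundary},
\begin{equation}\label{eq:step2}
\frac{1}{(d+2)!}\int\MM_{d+1}^2\di\mu^{d+2}=\frac{1}{(d+1)!}\int\|[Z]\|^2\di\mu^{d+1}(Z).
\end{equation}

We expand $\mu^{d+1}=(\rho+\epsilon\sum_j\nu_j)^{d+1}$ into product measures and keep three
disjoint families of terms:
\begin{enumerate}
\item the $(d+1)!$ products in which each $\nu_l$ occurs once;
\item for each ordered pair $i\neq j$, the $(d+1)!/2$ products in which $\nu_i$ is absent,
$\nu_j$ occurs twice, and every other $\nu_l$ occurs once;
\item for each $i$, the $(d+1)!$ products in which $\nu_i$ is absent, while $\rho$ and every
other $\nu_l$ occur once.
\end{enumerate}
Since $\|[Z]\|^2$ is symmetric and nonnegative, the right side of~\eqref{eq:step2} is at least
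$\epsilon^{d+1}(F+G)+\epsilon^dR$. Comparison with~\eqref{eq:step1} concludes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wedge}}\label{sec:lemma-proof}

Write $x_l=m_l+\xi_l$, where $m_l=\EE x_l$. For $S\subseteq\{0,\ldots,d\}$, let $X^S$ be the
tuple whose $l$-th entry is $\xi_l$ if $l\in S$ and $m_l$ otherwise, and put
$F_S=\EE\|[X^S]\|^2$. An expression that is linear in $\xi_l$ is orthogonal to one that does
not involve $\xi_l$. Since $[X]=\sum_S[X^S]$, it follows that $F=\sum_SF_S$.

Fix $j$. For $S\not\ni j$, let $Z^S=X^S(x_j,j)$ and
\[
U_{j,S}=[X^S(y_j,j)],\qquad
W_{j,S}=\sum_{i\notin S\cup\{j\}}[Z^S(y_j,i)],\qquad
g_{j,S}=\frac12\sum_{i\notin S\cup\{j\}}\EE\|[Z^S(y_j,i)]\|^2 .
\]
Expanding the entries $x_l$ with $l\neq i,j$ gives
$[X(y_j,i)]=\sum_{S:\,i,j\notin S}[Z^S(y_j,i)]$ for every $i$, including $i=j$. As before,
terms with different $S$ are orthogonal. Therefore
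\begin{equation}\label{eq:anova}
\EE\Big\|\sum_i[X(y_j,i)]\Big\|^2=\sum_{S\not\ni j}\EE\|U_{j,S}+W_{j,S}\|^2,
\qquad G=\sum_j\sum_{S\not\ni j}g_{j,S}.
\end{equation}

Now fix $S$ as well, and put $s=|S|+1$ and $k=d+1-s$. The sum defining $W_{j,S}$ has $k$ terms,
so
\[
\EE\|U_{j,S}\|^2=F_S+F_{S\cup\{j\}},\qquad\EE\|W_{j,S}\|^2\leq2k\,g_{j,S}.
\]
Exchanging $x_j$ and $y_j$ preserves the joint law of all the vectors. It changes the sign of
$W_{j,S}$, because each term of $W_{j,S}$ has both $x_j$ and $y_j$ as factors. Also
$\EE\|[X^S(y_j-x_j,j)]\|^2=2F_{S\cup\{j\}}$. Consequently,
\begin{align*}
2\,\EE\langle U_{j,S},W_{j,S}\rangle&=\EE\big\langle[X^S(y_j-x_j,j)],W_{j,S}\big\rangle
\leq2\sqrt{k\,F_{S\cup\{j\}}\,g_{j,S}}\\
&\leq\frac{k}{2s-1}F_{S\cup\{j\}}+(2s-1)\,g_{j,S}.
\end{align*}
Since $2k+2s-1=2d+1$, we obtain
\[
\EE\|U_{j,S}+W_{j,S}\|^2\leq F_S+F_{S\cup\{j\}}+\frac{d+1-s}{2s-1}F_{S\cup\{j\}}
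+(2d+1)\,g_{j,S}.
\]

We sum this inequality over $j$ and $S\not\ni j$. The first two terms on the right contribute
$(d+1)F$. A set $T$ of size $s\geq1$ has the form $S\cup\{j\}$ in $s$ ways, so the third term
gives $F_T$ the total coefficient $\frac{s}{2s-1}(d+1-s)\leq d$. It thus contributes at most
$d\cdot F$. The last term contributes $(2d+1)G$. The lemma now follows
from~\eqref{eq:anova}.\qed

\subsection{Extremal Measures}

\begin{proposition}\label{prop:extremal}
Let $\omega_d=2^{-d}\sqrt{2d+1}$. For every $0<\epsilon\leq1/(d+1)$ there is a measure that is
$d$-separated for $\omega_d$ and $\epsilon$ and gives equality in~\eqref{eq:sharp}, with both
sides positive. Moreover, the factor in~\eqref{eq:sharp} cannot be decreased for any fixed
$0<\omega\leq\omega_d$ and $0<\epsilon<1/(d+1)$.
\end{proposition}

\begin{proof}
We work in $\mathbb{R}^{d+1}\subseteq H$. Let $u=(1,\ldots,1)/\sqrt{d+1}$, and let
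$v_0,\ldots,v_d$ be the orthogonal projections of the standard basis onto $u^\perp$. They form
a regular simplex with edge length $\sqrt2$. Its value of $\MM_d^2$ is $d+1$, and each facet has
$\MM_{d-1}^2=d$ (where $\MM_0=1$). Also $\sum_iv_i=0$, and $\sum_iv_i\otimes v_i$ is the
projection onto $u^\perp$. Define
\begin{equation}\label{eq:extremal}
\mu=\frac\epsilon2(\delta_{v_0+u}+\delta_{v_0-u})+\epsilon\sum_{i=1}^d\delta_{v_i}
+\big(1-(d+1)\epsilon\big)\delta_0 .
\end{equation}
This measure has mean zero, covariance $\epsilon I$ on $\mathbb{R}^{d+1}$, and diameter $2$.
Hence $e_2^2(\mu,d)=\epsilon$, and~\eqref{eq:PWZ} gives
$\int\MM_{d+1}^2\di\mu^{d+2}=(d+2)!\,\epsilon^{d+1}$.

Take $V_0=\{v_0+u,v_0-u\}$ and $V_i=\{v_i\}$ for $i\geq1$. Replacing $v_0$ by $v_0\pm u$ adds
$1$ to the squared height over the opposite facet. Thus
$\MM_d^2=(d+1)+d=\omega_d^2\diam^{2d}(\mu)$ on $\prod_iV_i$, and both sides
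of~\eqref{eq:sharp} equal $\epsilon$.

Now let $\omega<\omega_d$ and $\epsilon<1/(d+1)$. Move a small mass $\eta$ from the origin to a
point of $\mathbb{R}^{d+1}$, chosen independently of $\eta$ so that the new diameter $D$
satisfies $\omega D^d=\sqrt{2d+1}$. The new measure is $d$-separated for $\omega$ and
$\epsilon$, with the same sets $V_i$. As $\eta\to0$ its covariance tends to $\epsilon I$, so
both sides of~\eqref{eq:sharp} tend to $\epsilon$.
\end{proof}

\section{Upper and Lower Bounds for Arbitrary Measures}\label{sec:general}

\subsection{The Main Theorem for Arbitrary Measures}

The next theorem requires no separation, boundedness or moment assumption. Its terms may be
infinite.

\begin{theorem}\label{thm:general}
For every Borel probability measure $\mu$ on $H$ and every $0<p<\infty$,
\[
C_1\int_0^1t^{d-1}\Phi_p(t)\di t\ \leq\ \int\cht^p\di\mu^{d+2}\ \leq\
C_2\int_0^1\Phi_p(t)\di t,
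\]
where $C_1=d!\,d^{-d}(3\cdot2^d)^{-p}$ and $C_2=(d+2)(4d+4)^{p+1}$.
\end{theorem}

For the lower bound we construct many $d$-simplices, each of which generates a capsule
containing most of the mass. For the upper bound we fix a sequence of nearly optimal capsules
and test each $(d+1)$-simplex against the first one that misses at most one of its vertices.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:general}}

\subsubsection{Pivoted Simplices}

For $X=(x_0,\ldots,x_d)$ and $1\leq i\leq d$, put
\[
\phi_i(y)=\dist\big(y,L[(x_0,\ldots,x_{i-1})]\big),\qquad r_i=\phi_i(x_i),
\]
and let $P_X=\{y\in H:\phi_i(y)\leq r_i\text{ for all }1\leq i\leq d\}$. We call $X$
\emph{pivoted} if $\phi_i(x_j)\leq r_i$ whenever $1\leq i<j\leq d$.

\begin{lemma}\label{lem:pivot}
If $X$ is pivoted, $0<t<1$ and $\mu(P_X)\geq1-t$, then
\[
\Phi_p(t)\leq(3\cdot2^d)^p\int\cht^p(X,y)\di\mu(y).
\]
\end{lemma}

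\begin{proof}
We may assume that $x_0=0$. Since $r_{i+1}\leq\phi_i(x_{i+1})\leq r_i$, the numbers $r_i$ are
nonincreasing. If $r_d=0$, then $P_X$ is a bounded subset of a $(d-1)$-flat,
and~\eqref{eq:zero} applies.

Suppose that $r_d>0$. Let $q_1,\ldots,q_d$ be the Gram--Schmidt orthonormalization of
$x_1,\ldots,x_d$. Then $\langle x_i,q_i\rangle=r_i$, and $|\langle y,q_i\rangle|\leq\phi_i(y)$
for all $y$. Hence $P_X$ is contained in the capsule
\[
K=Q+r_dB,\qquad Q=\Big\{\sum_{i<d}\beta_iq_i:|\beta_i|\leq r_i\Big\}.
\]
It therefore suffices to show that for every $y\in H$,
\begin{equation}\label{eq:pointwise-low}
w_K(y)\dist(y,L[X])\leq3\cdot2^d\,\cht(X,y).
\end{equation}

Consider a vector $u=\sum_{j=1}^da_jx_j$. By the form of $K$, we have
$|\langle u,q_d\rangle|\leq r_d\|u\|_K$, and $|\langle u,q_i\rangle|\leq2r_i\|u\|_K$ for $i<d$.
On the other hand, $\langle u,q_i\rangle=a_ir_i+\sum_{j>i}a_j\langle x_j,q_i\rangle$, where
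$|\langle x_j,q_i\rangle|\leq r_i$. Thus $|a_d|\leq\|u\|_K$ and
$|a_i|\leq2\|u\|_K+\sum_{j=i+1}^d|a_j|$. Downward induction on $i$ yields
\begin{equation}\label{eq:triangular}
\sum_{j=1}^d|a_j|\leq(3\cdot2^{d-1}-2)\,\|u\|_K .
\end{equation}

Fix $y$, and write $w=w_K(y)$ and $h=\dist(y,L[X])$. By Lemma~\ref{lem:height} there is a
balanced $(a_0,\ldots,a_{d+1})$ with $\cht(X,y)=\|v\|$, where $v=u+a_{d+1}y$ and $u$ is as
above. Since $u\in L[X]$, we have $|a_{d+1}|h\leq\|v\|$. By~\eqref{eq:K2} we have $wh\leq r_d$.
Together with~\eqref{eq:K1}, these two bounds give
\[
wh\,\|u\|_K\leq wh\,\frac{\|v\|}{r_d}+|a_{d+1}|\,h\cdot w\|y\|_K\leq2\|v\|.
\]
A balanced vector satisfies $\sum_{j=1}^{d+1}|a_j|\geq1$. Hence, by~\eqref{eq:triangular},
\[
wh\leq wh\sum_{j=1}^{d}|a_j|+|a_{d+1}|h\leq(3\cdot2^d-3)\|v\|,
\]
which proves~\eqref{eq:pointwise-low}.
\end{proof}

\subsubsection{Choosing the Pivots from Quantiles}

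In order to break ties, we pass to $\Omega=H\times[0,1]$, equipped with the product
$\tilde\mu$ of $\mu$ and Lebesgue measure. Functions on $H$ are also regarded as functions on
$\Omega$. For a Borel set $E\subseteq\Omega$ and a continuous $\phi:H\to\mathbb{R}$, define
\[
\rk_{E,\phi}(y,\theta)=\tilde\mu\big\{(y',\theta')\in E:\ \phi(y')>\phi(y),\text{ or }
\phi(y')=\phi(y)\text{ and }\theta'>\theta\big\}.
\]
This function maps $\tilde\mu|_E$ to Lebesgue measure on $[0,\tilde\mu(E)]$. Indeed, it is the
usual probability integral transform of $\phi$, with the jumps filled in by the atomless
variable $\theta$. Furthermore, if $\tilde y$ has strictly larger rank than $\tilde x$, then
$\phi(\tilde y)\leq\phi(\tilde x)$.

Let $(\tilde x_0,\ldots,\tilde x_d)\in\Omega^{d+1}$, let $X$ be its projection to $H^{d+1}$, and
put
\[
s=\rk_{\Omega,\phi_1}(\tilde x_1).
\]
For fixed $\tilde x_0$, the variable $s$ is uniformly distributed on $[0,1]$. When $0<s<1/d$,
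set $E_0=\Omega$ and define recursively, for $1\leq i\leq d$,
\[
A_i=\{\tilde y\in E_{i-1}:\rk_{E_{i-1},\phi_i}(\tilde y)\leq s\},\qquad
E_i=E_{i-1}\setminus A_i .
\]
Then $\tilde\mu(A_i)=s$, $\tilde\mu(E_i)=1-is$ and $\tilde x_1\in A_1$. Let $\mathcal{G}$ be
the set of tuples with $0<s<1/d$ and $\tilde x_i\in A_i$ for all $i$. By Fubini's theorem and
induction on $i$, the ranks are jointly Borel in all variables, so $\mathcal{G}$ is a Borel
set. It has the following three properties.

\begin{enumerate}
\item \emph{On $\mathcal{G}$, the simplex $X$ is pivoted and $\mu(P_X)\geq1-sd$.} Points of
$E_i$ have larger rank than $\tilde x_i$ at step $i$, so $\phi_i\leq r_i$ on $E_i$. The set
$E_i$ contains $E_d$, as well as every $\tilde x_j$ with $j>i$.

\item \emph{For Borel $f\geq0$, we have
$\int_{\mathcal{G}}f(s)\di\tilde\mu^{d+1}=\int_0^{1/d}f(s)s^{d-1}\di s$.} For $i\geq2$, both
$s$ and $A_i$ depend only on $\tilde x_0,\ldots,\tilde x_{i-1}$. Integrating in
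$\tilde x_d,\ldots,\tilde x_2$, in this order, therefore produces the factor $s^{d-1}$. The
integration in $\tilde x_1$ then uses the uniform distribution of $s$.

\item \emph{The $d!$ images of $\mathcal{G}$ under permutations of the last $d$ coordinates
are disjoint.} For a tuple in $\mathcal{G}$, the points $\tilde x_1,\ldots,\tilde x_d$ are
distinct, and their order can be recovered once $\tilde x_0$ is known. First, $\tilde x_1$ is
the unique one that minimizes $\rk_{\Omega,\phi_1}$. Then, for $i=2,\ldots,d$ in turn,
$\tilde x_i$ is the only one lying in $A_i$.
\end{enumerate}

These properties, the symmetry of $\cht$ and Lemma~\ref{lem:pivot} give
\[
\int\cht^p\di\mu^{d+2}\geq d!\int_{\mathcal{G}}\int\cht^p(X,y)\di\mu(y)\di\tilde\mu^{d+1}
\geq\frac{d!}{(3\cdot2^d)^p}\int_0^{1/d}\Phi_p(sd)\,s^{d-1}\di s .
\]
The substitution $t=sd$ yields the lower bound.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:general}}

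\subsubsection{Simplices with One Outlying Vertex}

\begin{lemma}\label{lem:one-out}
Let $K$ be a capsule and $L$ a $d$-flat. If at most one vertex of $Y=(y_0,\ldots,y_{d+1})$ lies
outside $K$, then
\[
\cht(Y)\leq4(d+1)\max_i\,w_K(y_i)\dist(y_i,L).
\]
\end{lemma}

\begin{proof}
Denote the maximum by $\delta$. We may assume that $K$ has center $0$ and radius $r$, and that
$y_0,\ldots,y_d\in K$. If $\delta>r/2$, then~\eqref{eq:K3} gives
$\cht(Y)\leq(d+1)r\leq2(d+1)\delta$.

Suppose that $\delta\leq r/2$. Take the balanced vector $a$ that Lemma~\ref{lem:height}
associates with $Y$ and $L$. Put $v=\sum_ia_iy_i$ and $b=|a_{d+1}|/w_K(y_{d+1})$. Then
\[
\cht(Y)\leq\|v\|\leq(d+1+b)\,\delta ,
\]
so it suffices to show that $b\leq3(d+1)$. This is clear if $y_{d+1}\in K$. Otherwise,
by~\eqref{eq:K1},
\[
b=\|a_{d+1}y_{d+1}\|_K\leq\sum_{i=0}^d|a_i|\,\|y_i\|_K+\frac{\|v\|}{r}
\leq(d+1)+\frac{d+1+b}{2},
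\]
and again $b\leq3(d+1)$.
\end{proof}

\subsubsection{A Stopping Argument}

Fix $\eta>0$. For each $k\geq1$, choose a capsule $K_k$ with $\mu(K_k)\geq1-2^{-k}$ and a
$d$-flat $L_k$ such that the function $f_k=(w_{K_k}\dist(\cdot,L_k))^p$ satisfies
\[
\int f_k\di\mu\leq\Phi_p(2^{-k})+\eta .
\]
Let $T_k$ be the set of $Y\in H^{d+2}$ for which $k$ is the first index such that at most one
vertex of $Y$ lies outside $K_k$. Since $\mu(K_k)\to1$, the sets $T_k$ cover $H^{d+2}$ up to a
null set.

Let $k\geq2$ and $Y\in T_k$. At least two vertices of $Y$ lie outside $K_{k-1}$. Thus for
\emph{every} $i$ there is a $j\neq i$ with $y_j\notin K_{k-1}$. Summing over the $d+1$ possible
indices $j$, we get
\[
\int_{T_k}f_k(y_i)\di\mu^{d+2}(Y)\leq(d+1)\,2^{1-k}\int f_k\di\mu .
\]
This inequality holds trivially for $k=1$ as well. By Lemma~\ref{lem:one-out}, we have
$\cht^p(Y)\leq(4d+4)^p\sum_if_k(y_i)$ on $T_k$. Therefore
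\[
\int\cht^p\di\mu^{d+2}\leq(4d+4)^p(d+2)(d+1)\sum_{k\geq1}2^{1-k}\big(\Phi_p(2^{-k})+\eta\big).
\]
As $\Phi_p$ is nonincreasing,
$2^{1-k}\Phi_p(2^{-k})\leq4\int_{2^{-k-1}}^{2^{-k}}\Phi_p(t)\di t$. Letting $\eta\to0$ gives
the upper bound.\qed

\subsection{Optimality of the Weights}

\begin{proposition}\label{prop:weights}
If $\int_0^1t^\alpha\Phi_p(t)\di t\leq C\int\cht^p\di\mu^{d+2}$ holds for all $\mu$ with a fixed
$C$, then $\alpha\geq d-1$. If $\int\cht^p\di\mu^{d+2}\leq C\int_0^1t^\alpha\Phi_p(t)\di t$
holds for all $\mu$ with a fixed $C$, then $\alpha\leq0$.
\end{proposition}

\begin{proof}
Let $2\leq k\leq d+1$ and $0<\epsilon<1/(d+2)$. Take a regular $(d+1)$-simplex with unit
edges. Let $\mu$ give mass $\epsilon$ to each of $k$ vertices and divide the remaining mass
equally among the other vertices. Only tuples containing all $d+2$ vertices have a positive
minimal height, so $\int\cht^p\di\mu^{d+2}\approx\epsilon^k$.

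By Lemma~\ref{lem:height}, every $d$-flat is at distance $\gtrapprox1$ from some vertex. There
is also a $d$-flat that misses only one vertex, of mass $\epsilon$. Hence
$e_p^p(\mu,d)\approx\epsilon$. For $t<\epsilon$ every admissible capsule contains
$\supp(\mu)$, so $\Phi_p(t)=e_p^p(\mu,d)$. For $t\geq2\epsilon$ we have $\Phi_p(t)=0$
by~\eqref{eq:zero}. Thus $\int_0^1t^\alpha\Phi_p(t)\di t$ has order $\epsilon^{\alpha+2}$ if
$\alpha>-1$, and is infinite otherwise. Now let $\epsilon\to0$, with $k=d+1$ for the first
claim and $k=2$ for the second.
\end{proof}

\section{Characterization of Comparability}\label{sec:char}

\subsection{On $d$-Stable Measures}

Fix $p$, and assume throughout this section that $0<e_p(\mu,d)<\infty$. We call $\mu$
\emph{$d$-stable} for $t,\eta\in(0,1)$ if
\[
\Phi_p(t)\geq\eta\,e_p^p(\mu,d).
\]
Theorem~\ref{thm:general} gives $\int\cht^p\di\mu^{d+2}\leq C_2\,e_p^p(\mu,d)$ for every
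measure; for $p=2$ a bound of this kind is~\cite[Proposition~6.1]{LW}. The reverse comparison
is equivalent to stability.

\begin{theorem}\label{thm:char}
If $\mu$ is $d$-stable for $t$ and $\eta$, then
\[
e_p^p(\mu,d)\leq\frac{d}{C_1\,\eta\,t^d}\int\cht^p\di\mu^{d+2}.
\]
Conversely, if $e_p^p(\mu,d)\leq A\int\cht^p\di\mu^{d+2}$, then $\mu$ is $d$-stable for
$t=\eta=1/(2AC_2)$.
\end{theorem}

\begin{proof}
By monotonicity, $\int_0^1s^{d-1}\Phi_p(s)\di s\geq t^d\,\Phi_p(t)/d$. The first claim thus
follows from the lower bound in Theorem~\ref{thm:general}. Under the hypothesis of the second
claim we have $AC_2\geq1$, so $t=1/(2AC_2)$ lies in $(0,1)$. The upper bound in
Theorem~\ref{thm:general} gives
\[
e_p^p(\mu,d)\leq AC_2\int_0^1\Phi_p(s)\di s\leq AC_2\big(t\,e_p^p(\mu,d)+\Phi_p(t)\big).
\]
Since $AC_2\,t=1/2$, this says that $\Phi_p(t)\geq e_p^p(\mu,d)/(2AC_2)$.
\end{proof}

Thus the comparison holds uniformly over a family of measures exactly when the family is
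uniformly $d$-stable.

\subsection{Two Classes of $d$-Stable Measures}\label{sec:classes}

\begin{proposition}\label{prop:classes}
\begin{enumerate}
\item If $\mu$ is $d$-separated for $\omega$ and $\epsilon$, then it is $d$-stable for every
$t<\epsilon$ and $\eta=(\omega/(d+2))^p$. Hence
$e_p^p(\mu,d)\lessapprox\omega^{-p}\epsilon^{-d}\int\cht^p\di\mu^{d+2}$.
\item Let $p<q<\infty$ and $\Lambda\geq1$. If
$\|\dist(\cdot,L)\|_{L_q(\mu)}\leq\Lambda\|\dist(\cdot,L)\|_{L_p(\mu)}<\infty$ for all
$d$-flats $L$, then $\mu$ is $d$-stable for $t=(2\Lambda^p)^{-q/(q-p)}$ and $\eta=1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, let $D=\diam(\mu)$, and let $K$ be a capsule with center $z$, radius $r$
and $\mu(K)>1-\epsilon$. Then $K$ meets every $V_i$, so there is an
$X\in(K\cap\supp(\mu))^{d+1}$ with $\MM_d(X)\geq\omega D^d$. Hadamard's inequality gives
$\omega\leq1$ and $\MM_{d-1}(X(i))\leq D^{d-1}$. Hence $\cht(X)\geq\omega D$,
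and~\eqref{eq:K3} implies $r\geq\omega D/(d+1)$. For $y\in\supp(\mu)$ we obtain
\[
\|y-z\|_K\leq\|x_0-z\|_K+D/r\leq(d+2)/\omega .
\]
Thus $w_K\geq\omega/(d+2)$ on $\supp(\mu)$, which proves stability.

For the second claim, let $\mu(K)\geq1-t$. By H\"older's inequality,
\[
\int_{H\setminus K}\dist^p(y,L)\di\mu(y)\leq t^{1-p/q}\Lambda^p\int\dist^p(y,L)\di\mu(y)
=\frac12\int\dist^p(y,L)\di\mu(y).
\]
Since $w_K=1$ on $K$, it follows that $\Phi_p(t)\geq e_p^p(\mu,d)/2$.
\end{proof}

The second class is not reached by separation. For example, let $\mu$ have a finite second
moment and mean $m$, and suppose that
\begin{equation}\label{eq:kurtosis}
\int\langle x-m,v\rangle^4\di\mu(x)\leq\kappa\Big(\int\langle x-m,v\rangle^2\di\mu(x)\Big)^2
\quad\text{for all }v\in H,
\end{equation}
where $\kappa\geq1$. By the triangle and Cauchy--Schwarz inequalities, every continuous affine
function $\ell$ satisfies $\|\ell\|_{L_4}^2\leq(1+\sqrt\kappa)\|\ell\|_{L_2}^2$. The function
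$\dist^2(\cdot,L)$ is a sum of squares of such functions. The triangle inequality in $L_2$ then
shows that Proposition~\ref{prop:classes} applies with $p=2$, $q=4$ and
$\Lambda^2=1+\sqrt\kappa$. By Theorem~\ref{thm:char},
\begin{equation}\label{eq:kappa}
e_2^2(\mu,d)\lessapprox\kappa^d\int\cht^2\di\mu^{d+2}.
\end{equation}
This covers all Gaussian measures on $H$, with $\kappa=3$, however anisotropic they are.

The power $\kappa^d$ is optimal. The measure~\eqref{eq:extremal} is supported in $\sqrt2B$, so
it satisfies~\eqref{eq:kurtosis} with $\kappa=2/\epsilon$. It has $e_2^2(\mu,d)=\epsilon$ and
$\int\cht^2\di\mu^{d+2}\lessapprox\epsilon^{d+1}$, because a nondegenerate simplex has at most
one vertex at the origin. In contrast, \eqref{eq:kappa} shows that the integral of $\cht^2$ is
$\gtrapprox\epsilon$ for the Gaussian measure with the same covariance.

\section{Discussion}\label{sec:discuss}

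\subsection{Clipping and Trimming}

Replacing $w_K$ by the indicator function of $K$ gives a smaller, trimmed error. The lower
bound in Theorem~\ref{thm:general} therefore holds for that error too. The converse part of
Theorem~\ref{thm:char} does not. Indeed, a measure can be $d$-separated for fixed parameters
while all but an arbitrarily small part of its mass lies on a $d$-flat. If that part is at
distance comparable to $\diam(\mu)$ from the flat and outside a capsule containing the rest,
then trimming removes the whole error, although the comparison holds uniformly.

\subsection{Other GCNs and Remaining Questions}

Each GCN on $H^{d+2}$ considered in~\cite{LW} is at least a constant multiple of $\cvol$, with a
constant depending only on $d$ \cite[Section~4]{LW}. Theorem~\ref{thm:sharp} therefore improves
the corresponding bound for all of them. We prove that the numerical factor is optimal only for
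$\cvol$, and only in the range of Proposition~\ref{prop:extremal}.

Theorems~\ref{thm:general} and~\ref{thm:char} concern $\cht$ and, by~\eqref{eq:ht-dls},
$\cdls$. We do not have a similar characterization for the polar GCN of~\cite{LW}. For
$d\geq2$, the measures in the proof of Proposition~\ref{prop:weights} have essentially the same
function $\Phi_p$ but GCN integrals of different orders. A formula that determines these
integrals up to constants for all measures, as Theorem~\ref{thm:general} does for $d=1$, must
therefore use finer information than $\Phi_p$.

\end{document}
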